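# The Cost of Ex-Post Stability in Online Assignment Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In vertex-weighted assignment games with adversarially arriving buyers and irrevocable prices, one known algorithm keeps every outcome in the $1/2$-approximate core. Another keeps expected utilities in the $(1-1/e)$-approximate core, but its outcomes can be arbitrarily unstable. We ask what remains achievable on average when every outcome must lie in the $\alpha$-approximate core, for $0<\alpha\le 1/2$. We prove that the best average stability is exactly $K(\alpha)=1-(1-\alpha)e^{-(1-2\alpha)/(1-\alpha)}$, and that the best competitive ratio is the solution of $\Lambda=K(\alpha\Lambda/(1-\alpha))$. Both values are attained by posted prices, and no randomized algorithm exceeds them. For $\alpha<1/2$ no algorithm attains both, and we determine exactly how much of each objective can be kept when the other is maximized.

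## 1. Introduction

In the assignment game of Shapley and Shubik [12], an allocation is stable when every buyer and seller jointly receive at least the utility they could generate together. This cannot be ensured when buyers arrive online. Martinez, Garrido-Lucero and Grandi [10] therefore study the fraction $\kappa$ of that utility which an algorithm secures for every pair, either in every realization (ex-post) or with respect to expected utilities (on average). In the vertex-weighted model, they show that the best ex-post guarantee is $1/2$, attained by *Greedy* with equal splits. The best average guarantee is $1-1/e$, attained by *Ranking* [8, 1].

These guarantees come from different algorithms. Greedy gains nothing on average, while the ex-post guarantee of Ranking is $0$, as is that of any non-trivial lottery between the two. Since agents react to the allocation that is actually realized, a market designer may want both kinds of guarantee. *If every realized allocation must be $\alpha$-stable, how much average stability and welfare can randomization still provide?*

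**Contributions.** We answer this question in the vertex-weighted model with adversarial arrivals and irrevocable prices, for every $\alpha\in(0,1/2]$. All upper bounds hold for arbitrary randomized algorithms.

- The best average stability of an ex-post $\alpha$-stable algorithm is
$$K(\alpha)=1-(1-\alpha)\exp\Big(-\frac{1-2\alpha}{1-\alpha}\Big),$$
whether measured by the approximate core or by the stability index. The value is the same for unit weights, and when the requirement is weakened from ex-post to ex-ante.
- The best competitive ratio of an ex-post $\alpha$-stable algorithm is the solution $\Lambda(\alpha)$ of $\Lambda=K(\alpha\Lambda/(1-\alpha))$. It is always below $1-1/e$, but the loss can be small: $\Lambda(1/4)\approx0.621$.
- For $\alpha<1/2$ the two optima are incompatible. An ex-post $\alpha$-stable algorithm with average core guarantee $K(\alpha)$ has competitive ratio exactly $K(\alpha)<\Lambda(\alpha)$.
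- Among ex-post $\alpha$-stable algorithms with competitive ratio $\Lambda(\alpha)$, the best average core guarantee is exactly
$$K^*(\alpha)=1-(1-\alpha)\frac{1-\Lambda(\alpha)}{\Lambda(\alpha)}.$$
As $\alpha\to0$, this tends to $(e-2)/(e-1)\approx0.418$, although at $\alpha=0$ Ranking attains $0.632$ for both objectives.

**Related work.** Simultaneous guarantees for a lottery and for its realizations are known as "best of both worlds" in fair division [5]. Our metrics are those of [10], whose stability index derives from the subset instability of [7].

Our algorithm is Ranking with a different price function. Its analysis follows the primal-dual argument of Devanur, Jain and Kleinberg [3], in the pricing form of [4]. The closest algorithm is that of Mihail and Tröbst [11], who multiply the prices of Ranking by $e^{-\varepsilon}$ to prove concentration, with an average guarantee of $1-1/e-\varepsilon$. They do not consider stability, but Lemma 3.1 shows that their algorithm is ex-post $(1-e^{-\varepsilon})$-stable for small $\varepsilon$. That loss is linear in $\alpha$, whereas the optimal loss is $\alpha^2/(2e)+O(\alpha^3)$.

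Truncated exponentials appear in the random-order analysis of [6]. Borst and Springer [2] obtain the welfare guarantee $1-e^{\gamma-1}/(1+\gamma)$ under a different constraint, class envy-freeness. This expression equals $K(\alpha)$ at $\gamma=\alpha/(1-\alpha)$.

Our upper bounds build on the triangular instance of [8]. Liang et al. [9] couple triangles of different weights to show that only one perturbation function, up to scaling, makes Ranking $(1-1/e)$-competitive. We borrow this idea in Theorem 4.9. Their bounds apply to algorithms defined by a perturbation function, whereas ours must allow arbitrary correlations and history-dependent prices.

**Outline.** Section 2 presents the model. Section 3 characterizes ex-post stable algorithms and analyzes ours. Section 4 gives the matching upper bounds, and Section 5 concludes. Two longer proofs are in Appendix A.

## 2. The Online Assignment Game

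An instance $\Gamma$ has a finite set $S$ of sellers with weights $a_j>0$, and a finite sequence of buyers, each with a set of neighbors in $S$. A buyer and a neighboring seller $j$ generate utility $a_j$. We normalize the sellers' own valuations to zero and assume there is at least one edge. We write $a(\mu)$ for the weight of a matching $\mu$, and $\mathrm{OPT}$ for the maximum weight.

**Definition 2.1.** An **online algorithm** initially knows only the sellers and their weights. When buyer $i$ arrives and reveals his neighbors, the algorithm either leaves him unmatched or matches him to a free neighbor $j$ at a price $p_j\in[0,a_j]$. The decision and the price are irrevocable. The **utilities** of a matched pair are $u_i=a_j-p_j$ and $v_j=p_j$. Unmatched agents have utility $0$.

The social welfare $\mathrm{SW}$ is the sum of all utilities. Instances are chosen independently of the algorithm's random bits.

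**Definition 2.2** ([10]). The **core guarantee**, **stability index** and **optimality ratio** of a utility vector $(u,v)$ are
$$\kappa=\min_{\text{edges }(i,j)}\frac{u_i+v_j}{a_j},\qquad \mathcal J=1-\frac{\max_{\mu'}\sum_{(i,j)\in\mu'}(a_j-u_i-v_j)}{\mathrm{OPT}},\qquad \lambda=\frac{\mathrm{SW}}{\mathrm{OPT}},$$
where $\mu'$ ranges over matchings. The vector lies in the **$\alpha$-approximate core** if $\kappa\ge\alpha$.

The superscripts *post*, *ante* and *avg* denote a metric's value in the worst realization, its expectation, and its value at the expected utilities. We always take the infimum over instances, so these quantities depend only on the algorithm. In particular, $\lambda^{\rm avg}$ is the competitive ratio. By [10, Proposition 4.2],
$$\kappa^{\rm avg}\le\mathcal J^{\rm avg}\le\lambda^{\rm avg}.\tag{1}$$

**Definition 2.3.** An algorithm is (ex-post) **$\alpha$-stable** if, on every instance, $\kappa\ge\alpha$ with probability one.

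Such algorithms exist exactly when $\alpha\le1/2$ [10]. Throughout, we fix $\alpha\in(0,1/2]$ and set
$$r:=\frac{\alpha}{1-\alpha}\in(0,1].$$

**Example 2.4.** A single buyer is adjacent to two sellers of weight $1$. Ranking posts prices $e^{w_j-1}$, with independent uniform $w_j\in[0,1]$. With positive probability both prices exceed $0.99$. The buyer and the unmatched seller then have total utility below $0.01$, although they could generate $1$.

## 3. Ex-Post Stable Algorithms

### 3.1 A Local Rule

Ex-post stability can be checked one arrival at a time.

**Lemma 3.1.** *An algorithm is $\alpha$-stable if and only if the following holds almost surely on every instance. Each buyer $i$ who finds a free neighbor is matched to some seller $j$, with*
$$p_j\ge\alpha a_j\qquad\text{and}\qquad u_i\ge\alpha a_{j'}\ \text{ for every other free neighbor }j'.$$
*In particular, $a_j\ge r a_{j'}$ for every free neighbor $j'$.*

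*Proof.* Suppose the algorithm is $\alpha$-stable. The instance may end right after $i$, so $u_i\ge\alpha a_{j'}$ for every neighbor $j'$ that he leaves free. This also forces $i$ to be matched. For any fixed $j$, the instance may instead continue with a buyer adjacent only to $j$. If $i$ bought $j$, the new buyer stays unmatched, so $p_j\ge\alpha a_j$. Together, these give $(1-\alpha)a_j\ge u_i\ge\alpha a_{j'}$.

Conversely, assume the rule and consider an edge $(i,j')$. If $j'$ is eventually sold, then $v_{j'}\ge\alpha a_{j'}$. Otherwise $i$ left $j'$ free, and $u_i\ge\alpha a_{j'}$. ∎

### 3.2 Capped Ranking

For $\beta\in[0,1/2]$, define
$$\theta_\beta:=\frac{1-2\beta}{1-\beta},\qquad K(\beta):=1-(1-\beta)e^{-\theta_\beta}.$$
Note that $(1-\beta)(1-\theta_\beta)=\beta$. Differentiating in $t$ shows that
$$K(\beta)=\min_{t\in[0,1]}\big\{1-e^{-t}(t+\beta(1-t))\big\},$$
with unique minimizer $\theta_\beta$. Hence $K$ decreases strictly from $1-1/e$ to $1/2$. Taking $t=0$ gives $K(\beta)\le1-\beta$, strictly if $\beta<1/2$.

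**Definition 3.2.** Let $\Lambda=\Lambda(\alpha)$ be the solution in $(0,1-\alpha]$ of $\Lambda=K(r\Lambda)$. Let $K^*(\alpha):=1-(1-\alpha)(1-\Lambda)/\Lambda$.

The solution exists and is unique, because $x-K(rx)$ is continuous, strictly increasing, negative at $0$ and non-negative at $1-\alpha$. If $\alpha<1/2$, it is positive at $1-\alpha$. In that case $r\Lambda<\alpha$, and so $K(\alpha)<\Lambda<1-1/e$.

For $w\in[0,1]$, put
$$\psi_\beta(w):=\max\{\beta,\ 1-(1-K(\beta))e^{w}\}.$$
This function decreases from $K(\beta)$ to $\beta$ on $[0,\theta_\beta]$ and is constant afterwards. Direct integration gives, for all $t\in[0,1]$,
$$\psi_\beta(t)+\int_0^t(1-\psi_\beta)\ge K(\beta),\qquad \int_0^1(1-\psi_\beta)=K(\beta).\tag{2}$$
Indeed, the first relation is an equality for $t\le\theta_\beta$, and its left side increases afterwards. The second integral equals $K(\beta)-\beta+(1-\beta)(1-\theta_\beta)$.

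**Definition 3.3.** For $\beta\in(0,1/2]$ and $1\le c\le1/K(\beta)$, **Capped Ranking** $\mathrm{CR}(\beta,c)$ works as follows.

1. Each seller $j$ draws an independent uniform $w_j\in[0,1]$ and posts the price $p_j=a_j(1-c\,\psi_\beta(w_j))$.
2. Each buyer with a free neighbor takes one maximizing $a_j-p_j$. Ties are broken by a fixed order of the sellers.

The parameter $c$ changes the prices but not the matching.

**Theorem 3.4.** *The algorithm $\mathrm{CR}(\beta,c)$ satisfies*
$$\kappa^{\rm post}\ge\min\{c\beta,\,1-cK(\beta)\},\qquad\kappa^{\rm avg}\ge1-c(1-K(\beta)),\qquad\lambda^{\rm avg}\ge K(\beta).$$

*Proof.* Write $\psi=\psi_\beta$ and $K=K(\beta)$. Every seller $j$ asks at least $(1-cK)a_j$ and offers utility at least $c\beta a_j$. The first claim follows as in Lemma 3.1.

For the second, fix an edge $(i,j)$ and all draws except $w_j$. Let $U$ be the utility of $i$ when $j$ is removed from the market. All buyers rank sellers in the same order. By induction on arrivals, the set of free sellers in the run with $j$ therefore contains the corresponding set in the run without $j$. Thus $u_i\ge U$ for every $w_j$.

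Let $t$ be the supremum of $\{w\in[0,1]:ca_j\psi(w)>U\}$, or $0$ if this set is empty. If $w_j<t$, then $j$ is sold: otherwise the two runs would coincide, and $i$ would have preferred $j$.

If $t=1$, then (2) gives $\mathbb E[v_j]=a_j(1-c(1-K))$. If $t<1$, then $U\ge ca_j\psi(t)$ by continuity, and (2) gives
$$\frac{\mathbb E[u_i+v_j]}{a_j}\ge c\psi(t)+\int_0^t(1-c\psi)\ge cK-(c-1)t\ge1-c(1-K).$$

For $c=1$, the second claim and (1) give $\lambda^{\rm avg}\ge K$. This extends to every $c$, since the matching is the same. ∎

**Corollary 3.5.** *For every $\beta\in[r\Lambda,\alpha]$, the algorithm $\mathrm{CR}(\beta,\alpha/\beta)$ is $\alpha$-stable. At $\beta=\alpha$ it has $\kappa^{\rm avg}\ge K(\alpha)$. At $\beta=r\Lambda$ it has $\lambda^{\rm avg}\ge\Lambda$ and $\kappa^{\rm avg}\ge K^*(\alpha)$.*

*Proof.* Let $c=\alpha/\beta\ge1$. Then $c\beta=\alpha$, and $cK(\beta)\le\frac{\alpha}{r\Lambda}K(r\Lambda)=1-\alpha$. Apply Theorem 3.4. ∎

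## 4. The Limits of Ex-Post Stability

This section shows that all three bounds of Corollary 3.5 are optimal. We use random instances equipped with a matching $\mu'$ that depends only on the instance. Averaging the definitions over the instance gives
$$\mathbb E[\mathrm{SW}]\ge\lambda^{\rm avg}\,\mathbb E[a(\mu')],\qquad \mathbb E\sum_{(i,j)\in\mu'}(u_i+v_j)\ge\kappa^{\rm avg}\,\mathbb E[a(\mu')],\tag{3}$$
$$\mathbb E\sum_{(i,j)\in\mu'}(a_j-u_i-v_j)\le(1-\mathcal J^{\rm avg})\,\mathbb E[\mathrm{OPT}].\tag{4}$$
Asymptotic notation refers to $n\to\infty$ with the other parameters fixed.

### 4.1 Triangles

A **pool** is a set of sellers of equal weight. For a pool $P$ of size $n$ and $\beta\in(0,1/2]$, write
$$\theta=\theta_\beta,\qquad m=\lceil ne^{-\theta}\rceil,\qquad b=\lceil(1-\theta)m\rceil.$$

**Definition 4.1.** Let $P_n=P$. For $k=n,\dots,m+1$, obtain $P_{k-1}$ by deleting a uniformly random seller from $P_k$. The **$\beta$-triangle** on $P$ is a sequence of consecutive buyers $i_n,\dots,i_{m+1}$, where $i_k$ is adjacent to $P_k$. The seller in $P_k\setminus P_{k-1}$ is the **partner** of $i_k$. The sellers in $P_m$ are the **survivors**.

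Let $X_k$ indicate that $i_k$ buys in $P$. Let $F_k$ count the free sellers in $P_k$ when $i_k$ arrives, and let $F_m$ count the free survivors at the end of the triangle. Sums over $k$ run from $m+1$ to $n$, and we put
$$\omega_k:=1-(1-\beta)\frac mk\in[\beta,1].$$

**Lemma 4.2.** *The following holds for any algorithm and any earlier arrivals, even if the buyers $i_k$ also have neighbors outside $P$. There is a random variable $Z$ with $\mathbb EZ=0$ and $\mathbb E|Z|\le\sqrt n$ such that*
$$F_m=\frac mnF_n-\sum_k\frac mkX_k+Z.\tag{5}$$
*Moreover,*
$$\mathbb E\Big[\sum_kX_k+(1-\beta)F_m\Big]=K(\beta)n-(1-K(\beta))\,\mathbb E[n-F_n]-\sum_k\omega_k\mathbb E[1-X_k]+O(1).\tag{6}$$
*If the whole pool is initially free, then $F_m\ge(1-\theta)m+Z$, and*
$$\mathbb E(b-F_m)^+\le\sqrt n+1,\qquad\mathbb E\Big[\sum_kX_k+F_m\Big]\le K(\beta)n+\beta b+O(1).\tag{7}$$

*Proof.* Given everything up to and including the decision on $i_k$, his partner is uniform in $P_k$. Hence
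$$D_k:=\frac{F_{k-1}}{k-1}-\frac{F_k-X_k}{k}$$
has conditional mean zero, and $|D_k|\le1/(k-1)\le1/m$. Taking $Z=m\sum_kD_k$ gives (5), with $\mathbb EZ^2\le n$.

Comparison with an integral gives $\theta m-O(1)\le\sum_km/k\le\theta m$. Also $(1-\beta)m/n=1-K(\beta)+O(1/n)$. Therefore
$$\sum_k\omega_k+(1-\beta)m=n-m+(1-\beta)(1-\theta)m+O(1)=K(\beta)n+O(1).\tag{8}$$
By (5), the left side of (6) equals $\sum_k\omega_k\mathbb EX_k+(1-\beta)\frac mn\mathbb EF_n$. Now (8) gives (6).

If $F_n=n$, then (5) gives $F_m\ge(1-\theta)m+Z$, and hence the first bound in (7). Finally,
$$\mathbb E\Big[\sum_kX_k+F_m\Big]=m+\sum_k\Big(1-\frac mk\Big)\mathbb EX_k\le n-m+b+O(1),$$
and the right side is $K(\beta)n+\beta b+O(1)$ by (8). ∎

### 4.2 Average Stability

The **test** of a pool consists of its $\alpha$-triangle, followed by $2m$ buyers adjacent to the survivors. Its matching $\mu'$ pairs the triangle buyers with their partners, and the last $m$ buyers with the survivors. It covers the whole pool.

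**Lemma 4.3.** *Suppose an $\alpha$-stable algorithm has already sold $Y$ sellers, for total revenue $R$, in a pool of $n$ sellers of weight $a$. Both $Y$ and $R$ may be random. After the test of this pool,*
$$\mathbb E\sum_{(i,j)\in\mu'}(u_i+v_j)\le\mathbb ER+a\big(K(\alpha)n-(1-K(\alpha))\mathbb EY+O(1)\big).$$

*Proof.* By Lemma 3.1, the first $F_m$ buyers after the triangle buy all the free survivors. All but the last of them leave another survivor free, and so pay at most $(1-\alpha)a$. These buyers are not in $\mu'$, and the last $m$ buyers stay unmatched. The members of $\mu'$ therefore receive at most $R+a(\sum_kX_k+(1-\alpha)F_m+1)$. Apply (6). ∎

**Theorem 4.4.** *Every $\alpha$-stable algorithm has $\kappa^{\rm avg}\le\mathcal J^{\rm avg}\le K(\alpha)$, even when all weights are $1$.*

*Proof.* Test a fresh pool of $n$ unit-weight sellers. Here $\mathrm{OPT}=a(\mu')=n$ and $R=Y=0$. Lemma 4.3 and (4) give $\mathcal J^{\rm avg}\le K(\alpha)+O(1/n)$. ∎

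Asking only for $\mathbb E[\kappa]\ge\alpha$ does not improve this bound.

**Proposition 4.5.** *Every algorithm with $\kappa^{\rm ante}\ge\alpha$ has $\mathcal J^{\rm avg}\le K(\alpha)$.*

*Proof sketch.* As in the ex-ante bounds of [10], we use many disjoint copies of a hard instance. Interrupting a few copies at random exposes low buyer utilities, so most copies must nearly respect the level of $\kappa$ reached so far. The full proof is in Appendix A.1.

### 4.3 Optimality Ratio

With unit weights, Ranking's matching with equal splits is $1/2$-stable and $(1-1/e)$-competitive. Any loss of welfare must therefore come from the weights.

For $s\in(0,1)$, let $H(\beta,s)$ be the following sequence. It starts with the $\beta$-triangle on a fresh pool of $n$ unit-weight sellers. Then $b$ buyers arrive, each adjacent to all survivors and to a private seller of weight $s$. At most $(b-F_m)^+$ of these buyers find no free survivor. Let $Y$ be the number of private sellers sold.

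If we end the instance with $m$ buyers adjacent to the survivors, there is a matching of weight $n+sb$. The welfare is at most $\sum_kX_k+F_m+sY$. By (3) and (7),
$$\lambda^{\rm avg}(n+sb)\le K(\beta)n+\beta b+s\,\mathbb EY+O(1).\tag{9}$$

**Theorem 4.6.** *Every $\alpha$-stable algorithm has $\lambda^{\rm avg}\le\Lambda(\alpha)$.*

*Proof.* Take $\beta=r\Lambda$ and $s<r$. By Lemma 3.1, no private seller is sold while a survivor is free. Hence $\mathbb EY=O(\sqrt n)$ by (7). Since $K(\beta)=\Lambda$, inequality (9) becomes
$$\lambda^{\rm avg}(n+sb)\le\Lambda(n+rb)+O(\sqrt n).$$
Let $n\to\infty$ and then $s\uparrow r$. ∎

**Remark 4.7.** This proof does not involve prices. Thus $\Lambda$ is also the optimal competitive ratio for vertex-weighted online matching when each buyer with a free neighbor must receive one of at least $r$ times the largest available weight.

### 4.4 Stability Versus Optimality

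Corollary 3.5 uses different parameters for the two objectives. We now show that this is unavoidable for $\alpha<1/2$, starting with algorithms that maximize average stability.

**Theorem 4.8.** *For every $\alpha$-stable algorithm and every $d\in(0,\alpha)$,*
$$\lambda^{\rm avg}\le K(\alpha)+d+\frac{K(\alpha)-\kappa^{\rm avg}}d.$$
*In particular, $\kappa^{\rm avg}=K(\alpha)$ implies $\lambda^{\rm avg}=K(\alpha)$.*

*Proof.* Write $K=K(\alpha)$, and consider $H(\alpha,s)$ with $s=(\alpha-d)/K\in(0,1)$. By Lemma 3.1, a private seller sold while a survivor is free receives at most $s-\alpha$. The total revenue of the private sellers therefore satisfies
$$R\le(s-\alpha)Y+\alpha(b-F_m)^+.$$

End the instance with the test of the pool of $b$ private sellers. Lemma 4.3, (3) and (7) give
$$\kappa^{\rm avg}sb\le(s-\alpha)\mathbb EY+sKb-s(1-K)\mathbb EY+O(\sqrt n)=sKb-d\,\mathbb EY+O(\sqrt n).$$
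The law of $Y$ does not depend on how the instance ends, so we may substitute this bound into (9). Using $\alpha=sK+d$,
$$\lambda^{\rm avg}(n+sb)\le K(n+sb)+db+\frac{s^2(K-\kappa^{\rm avg})}d\,b+O(\sqrt n).$$
The inequality follows from $b\le n$, $s<1$ and $\kappa^{\rm avg}\le K$. For the last claim, let $d\to0$ and use (1). ∎

Maximizing welfare can cost much more in the other direction.

**Theorem 4.9.** *Every $\alpha$-stable algorithm with $\lambda^{\rm avg}=\Lambda(\alpha)$ has $\kappa^{\rm avg}\le K^*(\alpha)$.*

*Proof sketch.* We first show that the adversary can make each free seller of weight $a$ worth at most about $(1-r\Lambda)a$ to the algorithm, however the algorithm correlates its choices. We then give the buyers of a triangle outside options that a welfare-optimal algorithm must decline for nearly all of them. Ex-post stability forces it to compensate the buyers for these options, at the sellers' expense. The full proof is in Appendix A.2.

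Table 1 summarizes the results.

**Table 1.** Optimal guarantees of $\alpha$-stable algorithms in the vertex-weighted model, rounded to three decimals. For each $\alpha>0$, every value is attained by Capped Ranking.

| | $\alpha\downarrow0$ | $1/10$ | $1/4$ | $1/3$ | $2/5$ | $1/2$ |
|---|---|---|---|---|---|---|
| Best $\kappa^{\rm avg}$ or $\mathcal J^{\rm avg}$: $K$ | 0.632 | 0.630 | 0.615 | 0.596 | 0.570 | 0.500 |
| Best $\lambda^{\rm avg}$: $\Lambda$ | 0.632 | 0.631 | 0.621 | 0.604 | 0.577 | 0.500 |
| Best $\lambda^{\rm avg}$ given $\kappa^{\rm avg}=K$: $K$ | 0.632 | 0.630 | 0.615 | 0.596 | 0.570 | 0.500 |
| Best $\kappa^{\rm avg}$ given $\lambda^{\rm avg}=\Lambda$: $K^*$ | 0.418 | 0.474 | 0.543 | 0.563 | 0.560 | 0.500 |

## 5. Conclusions

We determined the cost of ex-post stability, both in average stability and in welfare, for vertex-weighted online assignment games. Without an ex-post requirement, Ranking optimizes both objectives. Any requirement $\alpha\in(0,1/2)$ puts them in conflict.

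Theorems 4.8 and 4.9 identify the two endpoints of the resulting trade-off. Corollary 3.5 joins them by a curve of achievable guarantees, and we do not know whether its interior is optimal. It also remains open how much can be gained by imposing the ex-post requirement only on the global metrics $\mathcal J$ or $\lambda$.

## Appendix A. Missing Proofs

### A.1 Proof of Proposition 4.5

Fix $n$ and $\delta\in(0,1)$. Run the test successively on $N$ disjoint pools of $n$ unit-weight sellers. In each test, call the first $m$ buyers after the triangle the *middle buyers*. Independently with probability $\delta$, each test is interrupted right after a uniformly random middle buyer, and the next test begins.

Let $\kappa_0=1$, and let $\kappa_\ell$ be the minimum of $1$ and of $u_i+v_j$ over the edges of the first $\ell$ tests. This sequence is non-increasing, so $\mathbb E\kappa_\ell\ge\mathbb E\kappa_N\ge\alpha$.

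Consider what happens if test $\ell$ is run in full after the actual earlier tests. Let $U_\ell$ be the least utility of a middle buyer who leaves a survivor free, or $1$ if there is none. The pair $(\kappa_{\ell-1},U_\ell)$ is independent of whether and where test $\ell$ is interrupted.

If $U_\ell<1$, then with probability at least $\delta/m$ the interruption comes right after a buyer attaining $U_\ell$. The survivor he left free then stays unsold, so $\kappa_\ell\le U_\ell$. Hence
$$\mathbb E[\kappa_{\ell-1}-\kappa_\ell]\ge\frac\delta m\,\mathbb E(\kappa_{\ell-1}-U_\ell)^+\ge\frac\delta m(\alpha-\mathbb EU_\ell).$$
Summing over $\ell$ gives $\sum_\ell(\alpha-\mathbb EU_\ell)\le m/\delta$.

In a full test, each of the first $F_m-1$ middle buyers leaves a survivor free and so has utility at least $U_\ell$. Middle buyers are not in $\mu'$. The members of $\mu'$ therefore receive at most
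$$\sum_kX_k+F_m-U_\ell(F_m-1)\le\sum_kX_k+F_m-U_\ell b+(b-F_m)^++1.$$
By (7), this has expectation at most $K(\alpha)n+b(\alpha-\mathbb EU_\ell)+O(\sqrt n)$, uniformly in $\ell$ and $N$.

Apply (4) to the union of the matchings of the uninterrupted tests. Since $\mathrm{OPT}\le nN$ and $b\le n$,
$$1-\mathcal J^{\rm avg}\ge(1-\delta)\Big(1-K(\alpha)-\frac m{\delta N}-O(n^{-1/2})\Big).$$
Let $N\to\infty$, then $n\to\infty$, and finally $\delta\to0$. ∎

### A.2 Proof of Theorem 4.9

For $\alpha=1/2$ the claim follows from Theorem 4.4. Assume $\alpha<1/2$ and put $\beta=r\Lambda$. Then $r<1$, $\theta=\theta_\beta\in(0,1)$ and $K(\beta)=\Lambda$. All triangles below are $\beta$-triangles.

A **liquidation** of a pool $P$ consists of:

- a finite set of auxiliary sellers, present from the start but adjacent to no earlier buyer;
- a finite random sequence of buyers, adjacent only to sellers of $P$ and auxiliary sellers;
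- a matching $\mu'$ of these buyers.

It does not depend on the algorithm. Its **surplus** is the weight that the algorithm sells to these buyers, minus $\Lambda a(\mu')$.

**Lemma A.1.** *For every $\varepsilon>0$ and all large $n$, a pool of $n$ sellers of weight $a$ has a liquidation with the following property. For every $\alpha$-stable algorithm and any earlier arrivals, the expected surplus is at most*
$$a\big((1-\beta)\mathbb EF-\Lambda n+\varepsilon n\big),$$
*where $F$ is the random number of free sellers in the pool when the liquidation starts.*

*Proof.* We prove the following by induction on the integer $d\ge0$. For every $\varepsilon>0$, all large $n$ and every $y\in\{0,\dots,n\}$, there is a liquidation with expected surplus at most
$$a\big((1-\beta)\mathbb EF-\Lambda n+r^d\,\mathbb E|F-y|+\varepsilon n\big).\tag{10}$$
The lemma follows because $|F-y|\le n$ and $r<1$. The constructions scale with $a$, so we describe them for $a=1$. Choose $s\in(0,r)$ with $r-s\le\varepsilon/4$.

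*Base case.* Send $y$ buyers, each adjacent to $P$ and to a private seller of weight $s$. Then send $n$ buyers adjacent to $P$. Take $\mu'$ of weight $n+sy$. By Lemma 3.1, the surplus is at most
$$F+s(y-F)^+-\Lambda(n+sy)\le(1-\beta)F-\Lambda n+\big[\beta(F-y)+r(y-F)^+\big]+(r-s)n.$$
The bracket is at most $|F-y|$, which proves (10) for $d=0$.

*Inductive step.* Choose an integer $L\ge2$ with $L(1-e^{-\theta})\ge2$ and $1/(L-1)\le\varepsilon/4$. Let $Q$ be an auxiliary pool of $N=Ln$ sellers of weight $s$. Put $M=\lceil Ne^{-\theta}\rceil$, so that $N-M\ge n$. For $x\in\{0,\dots,n\}$, define
$$h(x):=M-\sum_{k=M+1}^{N-x}\frac Mk.$$
This function is $1$-Lipschitz and takes values in $[0,M]$. The liquidation has three parts.

1. Run the triangle on $Q$, with its first $n$ buyers also adjacent to all of $P$.
2. Liquidate the survivors of $Q$ using (10) at depth $d$, with target $y'=\lfloor h(y)\rfloor$ and accuracy $\varepsilon'=\varepsilon/(4L)$.
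3. Send $n$ buyers adjacent to $P$.

Its matching consists of the partner edges of part 1, the matching of part 2, and a perfect matching of part 3 to $P$.

Let $X_k$, $\omega_k$ and $Z$ refer to the triangle on $Q$, and let $F'$ be its number of free survivors. Since $s<r$, Lemma 3.1 forces the first $F$ buyers of this triangle to buy in $P$, which sells $P$ out. Thus $X_k=0$ for $k>N-F$, and (5) gives $F'\ge h(F)+Z$.

If $F'>0$, every later buyer of the triangle found a free neighbor and bought in $Q$, so $F'=h(F)+Z$. If $F'=0$, then $0\le h(F)\le-Z$. In both cases $|F'-h(F)|\le|Z|$. Hence
$$\mathbb E|F'-y'|\le\mathbb E|F-y|+\sqrt N+1.\tag{11}$$

For $k>N-n$, we have
$$\omega_k\ge1-\frac{(1-\Lambda)N+1}{N-n}\ge\Lambda-\frac1{L-1}-\frac1n.$$
Applying (6) to $Q$, and keeping only the terms of the first $F$ buyers, gives
$$\mathbb E\Big[\sum_kX_k+(1-\beta)F'\Big]-\Lambda N\le-\Lambda\,\mathbb EF+\frac n{L-1}+O(1).\tag{12}$$

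By the induction hypothesis, the expected surplus is at most
$$\mathbb EF-\Lambda n+s\Big(\mathbb E\Big[\sum_kX_k+(1-\beta)F'\Big]-\Lambda N+r^d\,\mathbb E|F'-y'|+\varepsilon'N\Big).$$
By (11) and (12), this is at most
$$(1-s\Lambda)\mathbb EF-\Lambda n+r^{d+1}\mathbb E|F-y|+\frac{\varepsilon n}2+O(\sqrt n).$$
Since $1-s\Lambda\le1-\beta+\varepsilon/4$, inequality (10) holds at depth $d+1$ for all large $n$, uniformly in $y$. ∎

*Proof of Theorem 4.9.* Fix $\eta\in(0,1/4)$ and an integer $C$ with $C(1-\theta)e^{-\theta}\ge2$. The market contains a pool $P$ of $n$ unit-weight sellers. For each multiple $A$ of $\eta$ in $(0,1/\beta]$, it also contains a pool of $Cn$ sellers of weight $A$, called a *reservoir*. The symbols $m$, $X_k$, $F_m$ and $\omega_k$ refer to the triangle on $P$.

Let $A_k$ be the largest multiple of $\eta$ not exceeding $\omega_k/\beta-\eta$. Since $\beta\le\omega_k\le1$, there is a reservoir of this weight, and
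$$\frac{\omega_k}\beta-2\eta\le A_k\le\frac{\omega_k}\beta-\eta.\tag{13}$$

First, run the triangle on every reservoir. Let $G$ be the event that each then has more than $n$ free survivors. By Lemma 4.2, each has at least $2n+Z$ free survivors, where $\mathbb E|Z|\le\sqrt{Cn}$. Markov's inequality gives $\Pr(G)=1-o(1)$.

Next, run the triangle on $P$, with $i_k$ also adjacent to the survivors of the reservoir of weight $A_k$. On $G$, each of these buyers finds a free seller in his reservoir.

We compare two endings. Both use the same sellers, including all auxiliary sellers of the first ending, so the algorithm behaves identically up to this point.

*First ending: nearly all outside options are declined.* Liquidate the survivors of every pool by Lemma A.1, with an accuracy $\varepsilon$ chosen below. Let $\mu'$ consist of all partner edges and the matchings of the liquidations. By (3), $\mathbb E[\mathrm{SW}-\Lambda a(\mu')]\ge0$.

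We bound this quantity pool by pool, counting each liquidation with its pool. By (6) and Lemma A.1, the contribution of $P$ is at most
$$\mathbb E\Big[\sum_kX_k+(1-\beta)F_m\Big]-\Lambda n+\varepsilon n=-\sum_k\omega_k\mathbb E[1-X_k]+\varepsilon n+O(1).$$

Let $T_A$ count the buyers $i_k$ who buy in the reservoir of weight $A$. Each such sale adds $A$ to the welfare and lowers the bound of Lemma A.1 by $(1-\beta)A$. By (6), this reservoir therefore contributes at most $A(\beta\,\mathbb ET_A+\varepsilon Cn+O(1))$.

We have $\sum_AAT_A\le\sum_kA_k(1-X_k)$. Adding the contributions and using (13),
$$0\le-\beta\eta\sum_k\mathbb E[1-X_k]+C'\varepsilon n+O(1),$$
where $C'$ depends only on $\alpha$ and $\eta$. Taking $\varepsilon=\beta\eta^2/C'$ yields
$$\sum_k\mathbb E[1-X_k]\le\eta n+O(1).\tag{14}$$

*Second ending: the sellers pay for the declined options.* Send $2m$ buyers adjacent to the survivors of $P$. All survivors end up sold, and the last $m$ buyers stay unmatched. Let $W$ be the total utility of all buyers who bought survivors of $P$. Applying (3) to a matching of the last $m$ buyers with these survivors gives
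$$\kappa^{\rm avg}m\le m-\mathbb EW.\tag{15}$$

On $G$, a buyer $i_k$ who buys in $P$ has utility at least $\alpha A_k$, by Lemma 3.1. Given everything up to his purchase, his seller becomes a survivor with probability $m/k$. After the triangle, at least $F_m-1$ buyers of survivors have utility at least $\alpha$. Thus
$$\mathbb EW\ge\sum_k\frac mk\,\alpha A_k\Pr(X_k=1,\,G)+\alpha(\mathbb EF_m-1).$$
Now use (13), (14), $\mathbb EF_m\ge(1-\theta)m$, and $\alpha A_k\le\alpha/\beta=(1-\alpha)/\Lambda\le2$. These give
$$\mathbb EW\ge\frac\alpha\beta\Big(\sum_k\frac mk\,\omega_k+\beta(1-\theta)m\Big)-3\eta n-o(n).$$

Comparing the sum with an integral, the expression in parentheses equals
$$m\big(\theta-(1-\beta)(1-e^{-\theta})+\beta(1-\theta)\big)+O(1)=(1-\Lambda)m+O(1),$$
because $\theta+\beta(1-\theta)=1-\beta$ and $(1-\beta)e^{-\theta}=1-\Lambda$.

Substitute this into (15), use $m\ge n/e$, and let $n\to\infty$. We obtain
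$$\kappa^{\rm avg}\le1-\frac{(1-\alpha)(1-\Lambda)}\Lambda+3e\eta=K^*(\alpha)+3e\eta.$$
Since $\eta$ is arbitrarily small, the theorem follows. ∎
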